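\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Hm}{\mathcal{H}}
\newcommand{\mass}{\mathbf{M}}
\newcommand{\area}{\mathsf{a}}
\newcommand{\rH}{\widetilde{\mathrm{H}}}
\newcommand{\res}{\mathbin{\llcorner}}
\newcommand{\inte}{\operatorname{int}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Outliers in Christoffel-Darboux persistence and Plateau's problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
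Roos Hoefgeest and Slot proposed the sublevel sets of the Christoffel polynomial as an outlier-resistant filtration for topological data analysis. We determine how many adversarial outliers this filtration can withstand. When the polynomial of degree parameter $d$ is regularized by the uniform measure on a ball, the number of outliers needed to erase a $p$-dimensional homology class of the support is $(A+o(1))\binom{d+p+1}{p+1}$. Here $A$ is the least normalized spherical area of a $(p+1)$-dimensional surface spanning the class. Below this threshold the class keeps its full lifetime, up to an additive constant. Above it, the lifetime can be made bounded. Optimal outliers equidistribute on a solution of Plateau's problem. For the original, unregularized module we deduce that the breakdown number has order $d^{p+1}$. The proof combines a topological version of Landau's density theorem with the theory of flat chains.
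\end{abstract}

\maketitle

\section{Introduction}

Persistent homology describes the shape of a data set by following homology classes through a growing family of spaces. Classes that live for a long time are read as features of the set from which the data were drawn. This reading is only justified if a few corrupted points cannot erase such a class. For the \v{C}ech filtration they can. Well-known remedies include the distance-to-measure~\cite{CCM,BCOS} and median-of-means filtrations~\cite{VSFK}.

Roos Hoefgeest and Slot~\cite{RS} introduced an algebraic alternative. They filter a box by the logarithm of the \emph{Christoffel polynomial} $P_d^\mu$ of the data. This polynomial depends only on the moments of order at most $2d$, and it is small near the data and large elsewhere~\cite{LPP,VBP}. They prove stability in the Wasserstein distance, and their experiments show good resistance to outliers. Their stability constant involves $\|P_d^\mu\|_\infty$, which typically grows exponentially in $d$. To remove this dependence they suggest \emph{regularizing} the polynomial as in~\cite{Marx}. Two basic questions remain:
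\begin{enumerate}
\item How many outliers does it take to erase a given feature?
\item Where are the most harmful outliers located?
\end{enumerate}
The effect of a fixed number of point masses on Christoffel-Darboux kernels is studied in~\cite{BPSS}. A growing number of outliers can act collectively. For instance, a polynomial of degree $d$ which vanishes at $d+1$ collinear points vanishes on the whole line (compare the finite-degree Zariski closure of~\cite{NW}). Outliers can thus draw entire curves and membranes into a sublevel set.

In this paper we show that the cost of such a membrane is its area. Both questions are then answered by Plateau's problem, in the homological form due to Reifenberg~\cite{Reif}.

\subsection{Contributions and outline}
Write $s(k,d)=\binom{d+k}{k}$. We consider data sampled from a smooth domain $K\subset\R^n$, and we let $d\to\infty$.

\subsection*{A sharp threshold.}
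For the regularized polynomial, erasing $j$ independent classes in the $p$-th homology of $K$ takes $(A_j+o(1))\,s(p+1,d)$ outliers, where $A_j$ is the least area of a surface spanning $j$ such classes. The threshold does not depend on the density of the data or, within a wide range, on the regularization parameter. This is our main result, see Theorem~\ref{THM:main}. It holds in every dimension and every homological degree.

\subsection*{The location of harmful outliers.}
Any set of $O(d^{p+1})$ outliers that shortens the life of a class by an unbounded amount must, in the limit, dominate the area measure of a spanning surface. Optimal outliers therefore equidistribute on an area minimizer, see Theorem~\ref{THM:structure}. This requires no non-degeneracy assumption on the data.

\subsection*{The original module, and false features.}
In Section~\ref{SEC:consequences} we show that the breakdown number of the module of~\cite{RS} in degree $p$ has order $d^{p+1}$. Thus voids are more robust than loops, and loops more robust than clusters. We also show that creating a false $p$-cycle of macroscopic size takes order $d^p$ outliers. Section~\ref{SEC:examples} computes the threshold in examples.

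\subsection*{Relation to sampling theory.}
Landau's theorem~\cite{Landau} gives the density of points needed to control band-limited functions on a \emph{prescribed} region. For polynomial versions see~\cite{Marzo,BOC}, and for the local Paley--Wiener structure of polynomial spaces see~\cite{KL,Huang}. Our case $p=n-1$ is a statement of this kind. For $p<n-1$, only a homological property of the controlled set is prescribed, and the set may be wild at the scale $1/d$. Our dimension count adapts the trace arguments of~\cite{RaSt,NO}. The new step is to apply it to a tensor product of two kernels, which bounds \emph{every projection} of the controlled set with the sharp constant. The passage to a limit surface follows a familiar pattern of grid deformation and blow-up~\cite{ABO,FM}. The matching construction uses Beurling's weak limits~\cite{Beurling} and unions of lattices as in~\cite{MarzoCubes}.

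\section{Background}

\subsection*{Notations and conventions.}
We write $\R[x]_d$ for the polynomials of degree at most $d$, $\B^n$ for the closed unit ball, $\lambda$ for the uniform probability measure on it, and $\|g\|=\max_{\B^n}|g|$. We rescale the box $[-1,1]^n$ of~\cite{RS} to a cube $Q\subset\inte\B^n$. The closed $\rho$-neighbourhood of a set $E$ is $E^\rho$, and $U(x,r)=x+(-r,r)^n$. Homology is reduced and, as in~\cite{RS}, has coefficients in a finite field $\F$. Logarithms are natural. Constants $c,C>0$ do not depend on $d$ and may change from line to line.

\subsection{The Christoffel polynomial}
Let $\nu$ be a finite measure on $\B^n$ which induces a definite inner product on $\R[x]_d$, with orthonormal basis $(b_i)$. Its Christoffel polynomial is
\begin{equation}\label{EQ:var}
P_d^\nu(x)=\sum_i b_i(x)^2=\max\Big\{g(x)^2: g\in\R[x]_d,\ \int g^2\,d\nu\le1\Big\}.
\end{equation}
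In particular, adding mass to $\nu$ can only decrease $P_d^\nu$.

We view $\B^n$ as the projection of a unit hemisphere. The spherical metric then reads
\[
|v|_x^2=|v|^2+\frac{(x\cdot v)^2}{1-|x|^2}.
\]
Let $\area_k$ be the $k$-dimensional Hausdorff measure of this metric, divided by the volume $|S^k|/2$ of a $k$-dimensional hemisphere. On $\B^k$ this defines a probability measure, which we call $\omega_k$. Its density is proportional to $(1-|u|^2)^{-1/2}$, so $\lambda\le C\omega_n$.

\begin{proposition}\label{PROP:ball}
The following hold.
\begin{enumerate}
\item[(a)] $P_d^{\omega_k}\le2s(k,d)$ on $\B^k$, and $P_d^{\omega_k}/s(k,d)\to1$ locally uniformly in $\inte\B^k$.
\item[(b)] $P_d^\lambda\le Cd^n$ on $Q$, and $\|P_d^\lambda\|\le Cd^{C}$.
\item[(c)] $|\nabla g|\le C\deg(g)\|g\|$ on a fixed neighbourhood of $Q$, for every polynomial $g$.
\item[(d)] For each $\delta>0$ there is $r_0>0$ with the following property. If $x_0\in Q$, $|x-x_0|_{x_0}\le2r_0$ and $|v|_{x_0}\le r_0$, then $x\in\inte\B^n$, the norms $|\cdot|_x$ and $|\cdot|_{x_0}$ agree up to a factor $1+\delta$, and every polynomial $g$ satisfies
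\[
|g(x+iv)|\le\|g\|\exp\big((1+\delta)\deg(g)\,|v|_{x_0}\big).
\]
\end{enumerate}
\end{proposition}
These facts are classical. The bound in (a) holds because polynomials of degree at most $d$ on $S^k$ form a rotation-invariant space of dimension at most $2s(k,d)$. For the limit in (a) and for (b), see~\cite{Bos,KL,LPP}. Part (c) is Bernstein's inequality. Part (d) is the Bernstein--Walsh inequality combined with Lundin's formula~\cite[Ch.~5]{Klimek}: the extremal function of $\B^n$ at $\zeta=x+iv$ is $\frac12\operatorname{arccosh}(|\zeta|^2+|\zeta\cdot\zeta-1|)=|v|_x(1+O(|v|^2))$.

\begin{lemma}[Cutoff polynomials]\label{LEM:cutoff}
Let $F_0,F_1\subset\B^n$ be disjoint compact sets and let $\delta>0$. For large $d$ there is a polynomial $\chi$ of degree at most $\delta d$ with $0\le\chi\le1$ on $\B^n$, $\chi\le e^{-cd}$ on $F_0$, and $\chi\ge1/2$ on $F_1$.
\end{lemma}
\begin{proof}
Fix a polynomial $q:\B^n\to[0,1]$ with $q\le1/3$ on $F_0$ and $q\ge2/3$ on $F_1$. Let $\chi(x)$ be the probability that a binomial variable with parameters $l=\lfloor\delta d/(1+\deg q)\rfloor$ and $q(x)$ is at least $l/2$. Now apply Hoeffding's inequality.
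\end{proof}

\subsection{Flat chains}
Let $G$ be a finite abelian group in which every nonzero element has norm $1$. The \emph{mass} of a polyhedral $k$-chain $S$ with coefficients in $G$ is then $\mass(S)=\Hm^k(|S|)$, the Euclidean area of its carrier $|S|$. Its \emph{flat norm} is $\inf\{\mass(R)+\mass(H):S=R+\partial H\}$. \emph{Flat chains} are the elements of the completion, and the mass is extended to them by lower semicontinuous relaxation. Lipschitz maps act continuously on flat chains. A flat $k$-chain in $\R^k$ is a measurable $G$-valued function, and its flat norm equals its mass.

\begin{theorem}[Fleming~\cite{Fleming}, White~\cite{White1,White2}]\label{THM:flat}
The following hold.
\begin{enumerate}
\item[(a)] \emph{Deformation.} Let $\mass(S)+\mass(\partial S)<\infty$ and $h>0$. Then $S=T+R+\partial H$, where $T$ is a cellular chain of a cubical grid of mesh $h$,
\[
\mass(T)\le c_n\big(\mass(S)+h\mass(\partial S)\big),\qquad \mass(R)\le c_nh\mass(\partial S).
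\]
The chains $T,H$ lie within distance $c_nh$ of $S$, and $R$ lies within distance $c_nh$ of $\partial S$. If $\partial S$ is polyhedral, so is $R$. If $S$ is polyhedral, so is $H$.
\item[(b)] \emph{Compactness.} A sequence of chains in $Q$ with $\mass(S_i)+\mass(\partial S_i)$ bounded has a convergent subsequence.
\item[(c)] \emph{Restriction.} If $S_i\to S$ with bounded masses and summable flat distances, then $S_i\res U(x,r)\to S\res U(x,r)$ for every $x$ and almost every $r$.
\item[(d)] \emph{Rectifiability.} A flat $k$-chain of finite mass has a rectifiable carrier $|S|$, with $\mass(S\res E)=\Hm^k(|S|\cap E)$. For $\Hm^k$-almost every $x\in|S|$ there are an oriented $C^1$ submanifold $\Gamma\ni x$ of dimension $k$ and $\gamma\in G\setminus\{0\}$ such that $\mass\big((S-\gamma\Gamma)\res U(x,r)\big)=o(r^k)$.
\end{enumerate}
\end{theorem}
We call the points in (d) \emph{regular}, and $T_x\Gamma$ their tangent plane.

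\section{The breakdown of Christoffel-Darboux persistence}

Let $K\subset\inte Q$ be a compact domain with smooth boundary, not necessarily connected. The \emph{data} are probability measures $\mu_d$ supported on $K$. Where stated, we assume that they fill $K$ at the resolution of the kernel.

\begin{assumption}\label{ASSU:dense}
For every $\eta>0$ there is $c>0$ such that, for large $d$, every ball of radius $\eta/d$ centred in $K$ has $\mu_d$-measure at least $cd^{-n}$.
\end{assumption}
This holds for a fixed measure whose density is bounded below on $K$. By Chernoff's inequality, it also holds almost surely for the empirical measure of $N$ independent samples from such a measure, provided $N/(d^n\log d)\to\infty$.

An \emph{attack of size $M$} is a positive measure $\xi_d$ of total mass at most $1$, supported on a set $\Y_d\subset\B^n$ of at most $M$ \emph{outliers}. It may depend on the data. Adding $M\le N$ points to a sample of size $N$ is a special case, up to a normalization which shifts the filtration by at most $\log 2$. We fix regularization parameters with
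\[
\varepsilon_d\to0,\qquad \log(1/\varepsilon_d)=o(d),
\]
and consider the filtration
\[
\X_t=\{x\in Q:\log P_d^{\nu_d}(x)\le t\},\qquad \nu_d=\mu_d+\xi_d+\varepsilon_d\lambda .
\]
The two relevant levels are
\[
t_d^-=n\log d,\qquad t_d^+=n\log d+\log(1/\varepsilon_d).
\]
By Proposition~\ref{PROP:ball}(b), $\X_t=Q$ for $t\ge t_d^++C$, so that all classes have died by then. Fix an inner parallel set $K_0\subset\inte K$ onto which $K$ deformation retracts. Under Assumption~\ref{ASSU:dense} we have $K_0\subset\X_t$ for $t\ge t_d^-+C$, see Proposition~\ref{PROP:plant}(a). At these levels we get a map $\rH_p(K)\to\rH_p(\X_t)$. Its rank is the number of true features alive at time $t$.

Fix $0\le p\le n-1$, and put $k=p+1$ and $\beta=\dim\rH_p(K)$. Let $\V\subset\rH_p(K)$ be a subspace of dimension $j\ge1$. We represent a basis of $\V$ by cycles in $K_0$ that are cellular for a dyadic subdivision of $Q$, and regard them as one cycle $z$ with coefficients in $G=\F^j$. Then $\V$ dies in $\X_t$ precisely when $z$ is a boundary there.

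\begin{definition}
The \emph{Plateau area} of $\V$ is
\[
A(\V)=\inf\big\{\area_k(|S|\setminus\inte K): S\text{ a polyhedral $k$-chain in $Q$},\ \partial S=z\big\}.
\]
We set $A_j=\min_{\dim\V=j}A(\V)$. A Borel set $\Sigma\subset Q\setminus K$ is a \emph{spanning surface} for $\V$ if for every $\rho>0$ it agrees outside $K^\rho$, up to an $\Hm^k$-null set, with the carrier of a flat chain in $Q$ of finite mass and boundary $z$.
\end{definition}
These notions do not depend on the choice of $z$. The next lemma is proved in Appendix~\ref{APP:chains}.

\begin{lemma}\label{LEM:plateau}
The number $A(\V)$ is positive, and it is the infimum of $\area_k(\Sigma)$ over all spanning surfaces for $\V$. In particular, $0<A_1\le\dots\le A_\beta$.
\end{lemma}

\begin{theorem}[Sharp threshold]\label{THM:main}
Suppose that Assumption~\ref{ASSU:dense} holds, and that
\[
M_d/s(p+1,d)\to\alpha\in[0,\infty)\setminus\{A_1,\dots,A_\beta\}.
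\]
Then there is $C$ such that, for all large $d$ and all $t\in[t_d^-+C,\ t_d^+-C]$,
\[
\min_{\text{attacks of size }M_d}\ \operatorname{rank}\big(\rH_p(K)\to\rH_p(\X_t)\big)\ =\ \#\{j:A_j>\alpha\}.
\]
A single attack attains the minimum for all these $t$.
\end{theorem}
Thus every attack leaves at least $\#\{j:A_j>\alpha\}$ intervals in the persistence diagram which cover the whole window. The remaining true features can be erased before the window begins.

The lower bound follows from a more precise statement. We call a sequence of levels $t_d$ \emph{low} if $t_d^+-t_d\to\infty$. Here and below, $d$ may run through any infinite set of integers.

\begin{theorem}[Location of the outliers]\label{THM:structure}
Let $\mu_d$ be arbitrary probability measures on $K$. Suppose that $z$ is a boundary in $\X_{t_d}$ for low levels $t_d$, and that
\[
\theta_d:=\frac1{s(k,d)}\sum_{y\in\Y_d}\delta_y
\]
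converges weakly to a finite measure $\theta$. Then there is a spanning surface $\Sigma$ for $\V$ such that
\[
\theta\ \ge\ \area_k\res\Sigma .
\]
Consequently $\lim|\Y_d|/s(k,d)\ge A(\V)$. If equality holds, then $\Sigma$ has least area and $\theta=\area_k\res\Sigma$.
\end{theorem}

\subsection{Low sublevel sets away from the data}\label{SEC:shadows}
Let $t_d$ be low and write $Z_d=\X_{t_d}$, so that
\begin{equation}\label{EQ:low}
\sup_{Z_d}P_d^{\nu_d}=o(d^n/\varepsilon_d).
\end{equation}
Let $F\subset Q$ be compact, and let $O\supset F$ be an open set disjoint from $K$. In this subsection $k\in\{0,\dots,n\}$ is arbitrary, and $\pi:\R^n\to\R^k$ is a linear map with orthonormal rows.

Fix $\delta\in(0,1/2)$ and put $d'=\lfloor(1-2\delta)d\rfloor$ and $m=\lfloor\delta d\rfloor$. Let $a$ be the vector of orthonormal polynomials of degree at most $d'$ for $\omega_k$, with $a=1$ if $k=0$. Let $b$ be the vector of orthonormal polynomials of degree at most $m$ for $\omega_n$. Consider the matrices
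\[
\Phi(x)=a(\pi x)\,b(x)^\top,
\]
with the Frobenius inner product and norm $|\cdot|$. Let $W$ be the span of $\{\Phi(y):y\in\Y_d\cap O\}$ and let $\Pi$ be the orthogonal projection onto $W$. We first show that points of $Z_d\cap F$ are almost linearly dependent on the outliers.

\begin{lemma}\label{LEM:span}
We have $|\Pi\Phi(x)|^2\ge(1-o(1))|\Phi(x)|^2$, uniformly for $x\in Z_d\cap F$.
\end{lemma}
\begin{proof}
Take $\chi$ from Lemma~\ref{LEM:cutoff}, with $F_0=\B^n\setminus O$ and $F_1=F$. For $x\in Z_d\cap F$, set
\[
E=\Phi(x)-\Pi\Phi(x),\qquad g(y)=\chi(y)\langle E,\Phi(y)\rangle .
\]
Then $\deg g\le d$, $g$ vanishes on $\Y_d\cap O$, and $g(x)\ge|E|^2/2$. By Cauchy--Schwarz and Proposition~\ref{PROP:ball}(a),
\[
g(y)^2\le2s(k,d)\,\chi(y)^2\,|Eb(y)|^2\qquad(y\in\B^n).
\]
Since $\int|Eb|^2d\omega_n=|E|^2$, we get $\int g^2d\lambda\le Cd^k|E|^2$. The data and the remaining outliers lie outside $O$, where $g^2\le e^{-cd}|E|^2$, and their total mass is at most $2$. As $\log(1/\varepsilon_d)=o(d)$, it follows that $\int g^2d\nu_d\le C\varepsilon_dd^k|E|^2$. Now \eqref{EQ:var} and \eqref{EQ:low} give
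\[
|E|^4/4\le P_d^{\nu_d}(x)\int g^2d\nu_d=o(d^{n+k})\,|E|^2 .
\]
So $|E|^2=o(d^{n+k})$, whereas $|\Phi(x)|^2=|a(\pi x)|^2|b(x)|^2\ge cd^{n+k}$ by Proposition~\ref{PROP:ball}(a).
\end{proof}

By a \emph{fine cube} we mean a closed cube of the dyadic subdivision of $Q$ whose mesh lies in $[1/d,2/d)$.

\begin{proposition}\label{PROP:shadow}
For large $d$:
\begin{enumerate}
\item[(a)] at most $C|\Y_d|$ fine cubes meet $Z_d\cap F$;
\item[(b)] for $k\ge1$, we have $\ \omega_k\big(\pi(Z_d\cap F)\big)\le(1+o(1))\,|\Y_d\cap O|/s(k,d)$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Take $k=0$ and $\delta=1/4$. The polynomial $h=|\Pi\Phi|^2$ has degree at most $2m$, and it satisfies $0\le h\le2s(n,m)$ on $\B^n$ and $\int h\,d\omega_n=\dim W\le|\Y_d|$. By Lemma~\ref{LEM:span}, $h\ge s(n,m)/2$ on $Z_d\cap F$. By Proposition~\ref{PROP:ball}(c), $h\ge s(n,m)/4$ on $(Z_d\cap F)^{c/d}$. This neighbourhood therefore has volume at most $C|\Y_d|d^{-n}$, and the claim follows.

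(b) Let $(E_l)$ be an orthonormal basis of $W$, and define a polynomial on $\R^k$ by $h(u)=\sum_l|E_l^\top a(u)|^2$. Then $\int h\,d\omega_k=\dim W\le|\Y_d\cap O|$. Applying Cauchy--Schwarz to the \emph{other} factor of $\Phi$, we find
\[
|\Pi\Phi(x)|^2=\sum_l\big(a(\pi x)^\top E_l\,b(x)\big)^2\le h(\pi x)\,|b(x)|^2 .
\]
For $x\in Z_d\cap F$, Lemma~\ref{LEM:span} thus gives $h(\pi x)\ge(1-o(1))|a(\pi x)|^2=(1-o(1))s(k,d')$. By Markov's inequality,
\[
\omega_k\big(\pi(Z_d\cap F)\big)\le(1+o(1))\,|\Y_d\cap O|/s(k,d').
\]
Finally, $s(k,d')/s(k,d)\to(1-2\delta)^k$, and $\delta$ is arbitrary.
\end{proof}

\subsection{From projections to a spanning surface}
Proposition~\ref{PROP:shadow} gives no control near $K$. The following lemma, proved in Appendix~\ref{APP:chains}, makes up for this.

\begin{lemma}[Trimming]\label{LEM:trim}
Let $z$ be a polyhedral cycle in $K$, possibly zero, and let $\rho>0$ be small. There are $C,\kappa>0$ such that the following holds for every polyhedral chain $S$ in $Q$ with $\partial S=z$, where $\sigma$ is the mass of $S$ outside $K^\rho$.
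\begin{enumerate}
\item[(a)] There is a polyhedral chain in $Q$ with boundary $z$ and mass at most $C(\sigma+1)$ which agrees with $S$ outside $K^{3\rho}$.
\item[(b)] If $\sigma\le\kappa$, there is a polyhedral chain $H$ in $|S|^\rho$ such that $S-\partial H$ lies in $K^{3\rho}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{THM:structure}]
Note that $|\Y_d|=O(d^k)$. After replacing $t_d$ by $t_d+1$, the cycle $z$ bounds in the interior of $Z_d$ relative to $Q$. So $z=\partial T_d$ for a polyhedral chain $T_d$ in $Z_d$. We have no bound on its mass.

\smallskip\noindent\textbf{Step 1: a limit surface.}
Let $L_d$ be the union of the fine cubes that meet $Z_d$. For large $d$, the cycle $z$ is cellular in this complex. Since cellular and polyhedral homology of $L_d$ agree, there are a cellular chain $S_d$ and a polyhedral chain $H_d$, both in $L_d$, with
\begin{equation}\label{EQ:cell}
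\partial S_d=z,\qquad T_d-S_d=\partial H_d .
\end{equation}
Fix $\rho>0$. By Proposition~\ref{PROP:shadow}(a), only $O(d^k)$ cubes of $L_d$ are not contained in $K^\rho$. Hence the mass of $S_d$ outside $K^\rho$ is bounded. Lemma~\ref{LEM:trim}(a) gives chains $S_{d,\rho}$ of bounded mass and boundary $z$ which agree with $S_d$ outside $K^{3\rho}$.

Let $\rho$ run through a sequence tending to $0$. By Theorem~\ref{THM:flat}(b) and a diagonal argument, we may assume that $S_{d,\rho}\to S_\rho$ for each $\rho$, with summable flat distances. We may also assume that $\sum1/d<\infty$ along our subsequence. By Theorem~\ref{THM:flat}(c), $S_\rho$ and $S_{\rho'}$ agree outside $K^{3\rho}$ when $\rho'<\rho$. Therefore $\Sigma=\bigcup_\rho(|S_\rho|\setminus K^{3\rho})$ is a spanning surface.

\smallskip\noindent\textbf{Step 2: its projections are covered by those of $Z_d$.}
Fix $\rho$, write $S=S_\rho$, and let $x\in Q\setminus K^{3\rho}$. Choose $r_1$ such that $\overline{U(x,r_1)}$ misses $K^{3\rho}$. Let $U=U(x,r)$ with $r<r_1$, and let $\pi:\R^n\to\R^k$ have orthonormal rows.

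The chain $\partial(H_d\res U)-(\partial H_d)\res U$ lies in $L_d\cap\partial U$. Moreover $\pi_\#(H_d\res U)=0$, since it is a $(k+1)$-chain in $\R^k$. So \eqref{EQ:cell} implies
\begin{equation}\label{EQ:cover}
|\pi_\#(S_d\res U)|\ \subset\ \pi(Z_d\cap\overline U)\ \cup\ \pi(L_d\cap\partial U).
\end{equation}
A fine cube meets $\partial U(x,r)$ only for $r$ in an interval of length $O(1/d)$, and its projection has measure $O(d^{-k})$. There are $O(d^k)$ relevant cubes, so
\[
\int_0^{r_1}\omega_k\big(\pi(L_d\cap\partial U(x,r))\big)\,dr=O(1/d).
\]
As $\sum1/d<\infty$, the measure of the last set in \eqref{EQ:cover} tends to $0$ for almost every $r$.

By Theorem~\ref{THM:flat}(c), we also have $\pi_\#(S_d\res U)\to\pi_\#(S\res U)$ for almost every $r$. For $k$-chains in $\R^k$ this is convergence in measure. Apply Proposition~\ref{PROP:shadow}(b) with $F=\overline U\cap Q$, and let $O$ shrink to $\overline U$. We obtain
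\begin{equation}\label{EQ:local}
\omega_k\big(|\pi_\#(S\res U)|\big)\le\theta(\overline U)\qquad\text{for almost every }r<r_1 .
\end{equation}

\smallskip\noindent\textbf{Step 3: the choice of projection.}
Now let $x$ be a regular point of $S$, with tangent plane $T$. The matrix $J_x$ of the spherical metric has inverse $I-xx^\top$. For any $\pi$ with orthonormal rows,
\[
\pi J_x^{-1}\pi^\top=I-(\pi x)(\pi x)^\top ,
\]
which is the inverse of the spherical metric of $\B^k$ at $\pi x$. Hence $\pi$ is a Riemannian submersion, and it is an isometry on the image under $J_x^{-1}$ of its row space. Choose $\pi$ with row space $J_xT$. Then $\pi$ is an isometry on $T$, and Theorem~\ref{THM:flat}(d) gives
\[
\omega_k\big(|\pi_\#(S\res U(x,r))|\big)=(1+o(1))\,\area_k\big(\Sigma\cap\overline{U(x,r)}\big)\qquad(r\to0).
\]
By \eqref{EQ:local}, the derivative of $\theta$ with respect to $\area_k\res\Sigma$, taken along cubes, is at least $1$ at almost every point of $\Sigma$. The Besicovitch differentiation theorem yields $\theta\ge\area_k\res\Sigma$. The remaining assertions follow by comparing total masses and using Lemma~\ref{LEM:plateau}.
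\end{proof}

\subsection{An optimal attack}
We now place outliers on a surface at just above the Nyquist density. We say that an entire function $f$ on $\mathbb C^k$ has \emph{bandwidth} $\tau$ if $|f(u+iv)|\le e^{\tau|v|}$ for all $u,v\in\R^k$. The next two lemmas are proved in Appendix~\ref{APP:sampling}.

\begin{lemma}\label{LEM:unique}
For $\tau,\delta>0$ there is a periodic set $\Lambda\subset\R^k$ of density at most $(1+\delta)\tau^k\operatorname{vol}(\B^k)/(2\pi)^k$ such that no nonzero function of bandwidth $\tau$ vanishes on a translate of $\Lambda$.
\end{lemma}

Fix $\delta>0$, put $\tau=(1+\delta)^2$, and take $r_0$ from Proposition~\ref{PROP:ball}(d). Let $\Delta\subset Q$ be a $k$-simplex and let $x_0\in\Delta$. We identify the affine hull $L$ of $\Delta$, with the norm $|\cdot|_{x_0}$, isometrically with $\R^k$. We call $\Delta$ \emph{small} if its diameter is then at most $r_0$. For $0<r\le r_0$, let $\Delta'$ be the closed $r$-neighbourhood of $\Delta$ in $L$.

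\begin{lemma}[Blow-up]\label{LEM:blowup}
Let $\Delta$ be small, and let $g_d\in\R[x]_d$ satisfy $\max_\Delta|g_d|=1$ and $\|g_d\|=e^{o(d)}$. Along a subsequence, there are points $u_d\in L$ within distance $r/3$ of $\Delta$ and a function $f$ of bandwidth $\tau$ with $|f(0)|=1$, such that the following holds. If, along any further subsequence, $y_d\in L$, $g_d(y_d)\to0$ and $d(y_d-u_d)\to u$, then $f(u)=0$.
\end{lemma}

\begin{proposition}\label{PROP:plant}
\begin{enumerate}
\item[(a)] Under Assumption~\ref{ASSU:dense}, $P_d^{\mu_d+\varepsilon_d\lambda}=O(d^n)$ on each compact subset of $\inte K$.
\item[(b)] Let $\Sigma\subset Q$ be a finite union of $k$-simplices, $1\le k\le n$, and let $\eta>0$. For large $d$ there are sets $\Y_d\subset\Sigma^\eta$ with $|\Y_d|\le(\area_k(\Sigma)+\eta)s(k,d)$ and the following property. If $\xi_d$ gives weight $w_d\in(0,1]$ to each point of $\Y_d$, then $P_d^{\xi_d+\varepsilon_d\lambda}=O(1/w_d)$ on $\Sigma$.
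\end{enumerate}
\end{proposition}
\begin{proof}
In both parts we use that $\varepsilon_d\int g_d^2\,d\lambda\le1$ implies $\|g_d\|\le e^{o(d)}$, by Proposition~\ref{PROP:ball}(b).

(a) It suffices to treat a small $n$-simplex with $\Delta'\subset K$. If the bound fails, then by \eqref{EQ:var} there is a subsequence of polynomials with $\max_\Delta|g_d|=1$ and $\int g_d^2\,d(\mu_d+\varepsilon_d\lambda)=o(d^{-n})$. Take $u_d$ and $f$ from Lemma~\ref{LEM:blowup}. For every $\eta>0$, Assumption~\ref{ASSU:dense} provides points $y_d$ within distance $\eta/d$ of $u_d$ with $g_d(y_d)\to0$. So $f$ has zeros arbitrarily close to $0$, contradicting $|f(0)|=1$.

(b) After triangulating $\Sigma$, it suffices to treat one small simplex $\Delta$. Choose $r$ so small that $\Delta'\subset\Sigma^\eta$ and $\operatorname{vol}\Delta'\le(1+\delta)\operatorname{vol}\Delta$. Put $\Y_d=\Delta'\cap d^{-1}\Lambda$, with $\Lambda$ from Lemma~\ref{LEM:unique}. In view of the identity
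\[
\frac{\operatorname{vol}(\B^k)}{(2\pi)^k}\cdot\frac{|S^k|}{2}=\frac1{k!},
\]
we have $|\Y_d|\le(1+\delta)^{3k+3}\area_k(\Delta)s(k,d)$ for large $d$. Summing over the simplices gives the required count when $\delta$ is small.

If the bound on the Christoffel polynomial fails, there is a subsequence with $\max_\Delta|g_d|=1$ and $\int g_d^2\,d(\xi_d+\varepsilon_d\lambda)=o(w_d)$. Then $\max_{\Y_d}|g_d|\to0$. Take $u_d$ and $f$ from Lemma~\ref{LEM:blowup}. By periodicity, the sets $\Lambda-du_d$ converge along a subsequence to a translate of $\Lambda$. The function $f$ vanishes on this translate, contradicting Lemma~\ref{LEM:unique}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:main}]
Let $j=\#\{i:A_i<\alpha\}$. We must show that the minimal rank is $\beta-j$.

The upper bound is trivial if $j=0$. Otherwise, choose $\V$ of dimension $j$ and a polyhedral chain $S$ with $\partial S=z$ and $\area_k(|S|\setminus\inte K)<\alpha$. Subdivide $S$, and let $\Sigma$ be the union of the simplices not contained in $\inte K$. Since $|S|\setminus\inte K$ is closed, $\area_k(\Sigma)<\alpha$ for a sufficiently fine subdivision. Apply Proposition~\ref{PROP:plant}(b) to $\Sigma$, with $w_d=\min\{d^{-n},1/M_d\}\ge cd^{-n}$, and part (a) to the other simplices. We obtain an attack of size $M_d$ for which $|S|\subset\X_t$ whenever $t\ge t_d^-+C$. At all these levels $\V$ lies in the kernel.

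Suppose that the lower bound fails for every $C$. Then along a subsequence there are attacks of size $M_d$ and low levels at which the kernel has dimension at least $j+1$. Since $\rH_p(K)$ is finite, we may assume that the kernel contains a fixed subspace $\V$ of dimension $j+1$. We may also assume that $\theta_d$ converges. Theorem~\ref{THM:structure} gives $\alpha\ge A(\V)\ge A_{j+1}>\alpha$, a contradiction.
\end{proof}

If the outliers must carry the same weight $1/N$ as the samples, the same construction erases $\V$ at level $\log\max\{N,d^n\}+O(1)$.

\subsection{The unregularized module, and false features}\label{SEC:consequences}
The next statement concerns the filtration of~\cite{RS} itself. Recall that for data with a density bounded below on $K$, the classes of $K$ are born there at level $O(\log d)$, see~\cite[Sec.~4.3]{LPP}.

\begin{corollary}\label{COR:unreg}
Let $\mu_d$ be probability measures on $K$ for which $P_d^{\mu_d}$ is defined, and let $z$ represent a nonzero class in $\rH_p(K)$, spanning the line $\V$.
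\begin{enumerate}
\item[(a)] If $\limsup M_d/s(p+1,d)<A(\V)$, there is $c>0$ such that for large $d$, no attack of size $M_d$ makes $z$ a boundary in $\{x\in Q:\log P_d^{\mu_d+\xi_d}(x)\le cd\}$.
\item[(b)] Some attack of size $O(d^{p+1})$ makes $z$ a boundary at level $O(\log d)$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Otherwise, along a subsequence, $z$ bounds at levels $0\le t_d=o(d)$. Put $\varepsilon_d=e^{-t_d-\sqrt d}$. Regularizing only enlarges the sublevel sets, and the levels $t_d$ are low for this choice. This contradicts Theorem~\ref{THM:structure}.

(b) Write $z=\partial S$ with $S$ polyhedral. On each simplex of $S$, choose $s(k,d)$ points that maximize the absolute value of the Vandermonde determinant. Their Lagrange polynomials are bounded by $1$ on that simplex. Give each of the resulting $M=O(d^k)$ points weight $1/M$. On $|S|$ we then have $g^2\le s(k,d)M\int g^2d\xi_d$ for all $g\in\R[x]_d$. Now apply \eqref{EQ:var}.
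\end{proof}

We return to the regularized filtration and consider the creation of features.

\begin{corollary}\label{COR:false}
Let $p\ge1$, $\rho>0$ and $M_d=o(d^p)$. There is $C$ such that for large $d$, for every attack of size $M_d$ and every $t\le t_d^+-C$, each $p$-cycle in $\X_t$ is homologous within $(\X_t\cup K)^\rho$ to a cycle in $K$.
\end{corollary}
\begin{proof}
We may assume that $\rho$ is small. If the claim fails, there are counterexamples at low levels. Each is homologous in $L_d$ to a cellular cycle. By Proposition~\ref{PROP:shadow}(a), the mass of this cycle outside $K^{\rho/3}$ is $O(M_d/d^p)=o(1)$. Lemma~\ref{LEM:trim}(b) moves it into $K^\rho$, which deformation retracts onto $K$. This is a contradiction.
\end{proof}

The exponent is optimal. Let $\Sigma$ be the boundary of a small $(p+1)$-simplex away from $K$. By Proposition~\ref{PROP:plant}(b), $O(d^p)$ outliers close to $\Sigma$ draw it into $\X_t$ at a level $t=t_d^-+O(1)$. By Lemma~\ref{LEM:span} with $W=0$, this sublevel set stays close to $K\cup\Sigma$. So the conclusion fails for small $\rho$.

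\section{Examples}\label{SEC:examples}

\subsection*{Clusters.}
Let $p=0$, and let $\ell$ be the spherical length of a shortest path in $Q$ joining two different components of $K$. Then $A_1=\ell/\pi$, so merging two clusters takes $(1+o(1))d\ell/\pi$ outliers. Similarly, $\pi A_\beta$ is the length of a shortest network connecting all components. The cheapest attack that merges all clusters traces out a Steiner network.

\subsection*{Cavities.}
Let $p=n-1$. An $n$-chain in $\R^n$ is determined by its boundary. Hence $A_j$ is the sum of the $j$ smallest $\omega_n$-volumes of bounded components of $\R^n\setminus K$. For a planar annulus centred at $0$ with inner radius $r$, the threshold is asymptotic to $(1-\sqrt{1-r^2})\,d^2/2$.

\subsection*{A loop in space.}
Let $K\subset\R^3$ be a round solid torus about the $x_3$-axis, symmetric in the plane $x_3=0$, with inner radius $r$. The projection onto that plane does not increase spherical area. By linking, it maps every spanning chain onto a set containing the disc of radius $r$. The flat disc is therefore optimal, and the threshold is the same as for the annulus. It is quadratic in $d$, although the moment matrix now has size of order $d^3$.

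\section{Discussion}
We have identified the number of outliers that regularized Christoffel-Darboux persistence tolerates with the value of a Plateau problem, and the most harmful outliers with its solutions. The results are asymptotic, and our compactness arguments give no rate of convergence. We mention two further questions.

\subsection*{Other regularizations.}
Theorem~\ref{THM:structure} uses the reference measure only through the bound $\lambda\le C\omega_n$. It thus also holds for the uniform measure on $Q$, which is the choice suggested in~\cite{RS}. We do not claim that the constant is sharp there. The local geometry is then Finslerian, and the Nyquist density of a flat piece is a Holmes--Thompson area. Whether flat pieces minimize this area is a delicate question~\cite{BI}.

\subsection*{The unregularized constant.}
Corollary~\ref{COR:unreg} determines the order of the breakdown number without regularization, but not its constant. Polynomials bounded on the data can then be exponentially large, and Lemma~\ref{LEM:blowup} no longer applies. We expect a nonlocal quantity from pluripotential theory to replace the area.

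\begin{thebibliography}{99}
\bibitem{ABO} G.~Alberti, S.~Baldo, G.~Orlandi. Variational convergence for functionals of Ginzburg--Landau type. \emph{Indiana Univ. Math. J.} 54, 2005.
\bibitem{BPSS} B.~Beckermann, M.~Putinar, E.~Saff, N.~Stylianopoulos. Perturbations of Christoffel--Darboux kernels: detection of outliers. \emph{Found. Comput. Math.} 21, 2021.
\bibitem{BOC} R.~Berman, J.~Ortega-Cerd\`a. Sampling of real multivariate polynomials and pluripotential theory. \emph{Amer. J. Math.} 140, 2018.
\bibitem{Beurling} A.~Beurling. \emph{Collected Works, Vol.~2: Harmonic Analysis}. Birkh\"auser, 1989.
\bibitem{Bos} L.~Bos. Asymptotics for the Christoffel function for Jacobi like weights on a ball in $\R^m$. \emph{New Zealand J. Math.} 23, 1994.
\bibitem{BCOS} M.~Buchet, F.~Chazal, S.~Oudot, D.~Sheehy. Efficient and robust persistent homology for measures. \emph{Comput. Geom.} 58, 2016.
\bibitem{BI} D.~Burago, S.~Ivanov. On asymptotic volume of Finsler tori, minimal surfaces in normed spaces, and symplectic filling volume. \emph{Ann. of Math.} 156, 2002.
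\bibitem{CCM} F.~Chazal, D.~Cohen-Steiner, Q.~M\'erigot. Geometric inference for probability measures. \emph{Found. Comput. Math.} 11, 2011.
\bibitem{Fleming} W.~Fleming. Flat chains over a finite coefficient group. \emph{Trans. Amer. Math. Soc.} 121, 1966.
\bibitem{FM} I.~Fonseca, S.~M\"uller. Quasi-convex integrands and lower semicontinuity in $L^1$. \emph{SIAM J. Math. Anal.} 23, 1992.
\bibitem{Huang} X.~Huang. Polynomial spaces are locally Paley--Wiener: spectral geometry and sampling redundancy. arXiv:2611.25844, 2026.
\bibitem{Klimek} M.~Klimek. \emph{Pluripotential Theory}. Oxford University Press, 1991.
\bibitem{KL} A.~Kro\'o, D.~Lubinsky. Christoffel functions and universality in the bulk for multivariate orthogonal polynomials. \emph{Canad. J. Math.} 65, 2013.
\bibitem{Landau} H.~Landau. Necessary density conditions for sampling and interpolation of certain entire functions. \emph{Acta Math.} 117, 1967.
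\bibitem{LPP} J.-B.~Lasserre, E.~Pauwels, M.~Putinar. \emph{The Christoffel--Darboux Kernel for Data Analysis}. Cambridge University Press, 2022.
\bibitem{Marx} S.~Marx, E.~Pauwels, T.~Weisser, D.~Henrion, J.-B.~Lasserre. Semi-algebraic approximation using Christoffel--Darboux kernel. \emph{Constr. Approx.} 54, 2021.
\bibitem{Marzo} J.~Marzo. Marcinkiewicz--Zygmund inequalities and interpolation by spherical harmonics. \emph{J. Funct. Anal.} 250, 2007.
\bibitem{MarzoCubes} J.~Marzo. Riesz basis of exponentials for a union of cubes in $\R^d$. Preprint, 2006.
\bibitem{NW} Z.~Nie, A.~Wang. Hilbert functions and the finite degree Zariski closure in finite field combinatorial geometry. \emph{J. Combin. Theory Ser. A} 134, 2015.
\bibitem{NO} S.~Nitzan, A.~Olevskii. Revisiting Landau's density theorems for Paley--Wiener spaces. \emph{C. R. Math.} 350, 2012.
\bibitem{RaSt} J.~Ramanathan, T.~Steger. Incompleteness of sparse coherent states. \emph{Appl. Comput. Harmon. Anal.} 2, 1995.
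\bibitem{Reif} E.~Reifenberg. Solution of the Plateau problem for $m$-dimensional surfaces of varying topological type. \emph{Acta Math.} 104, 1960.
\bibitem{RS} P.~Roos Hoefgeest, L.~Slot. The Christoffel-Darboux kernel for topological data analysis. arXiv:2211.15489, 2022.
\bibitem{VSFK} S.~Vishwanath, B.~Sriperumbudur, K.~Fukumizu, S.~Kuriki. Adversarially robust topological inference. arXiv:2206.01795, 2022.
\bibitem{VBP} M.~T.~Vu, F.~Bachoc, E.~Pauwels. Rate of convergence for geometric inference based on the empirical Christoffel function. arXiv:1910.14458, 2019.
\bibitem{White1} B.~White. The deformation theorem for flat chains. \emph{Acta Math.} 183, 1999.
\bibitem{White2} B.~White. Rectifiability of flat chains. \emph{Ann. of Math.} 150, 1999.
\end{thebibliography}

\appendix
\section{Proofs of the statements on chains}\label{APP:chains}

\begin{proof}[Proof of Lemma~\ref{LEM:trim}]
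Let $k$ be the dimension of $S$, and assume $K^{3\rho}\subset Q$. Fix a piecewise linear function $\varphi$ which is $0$ on $K^\rho$ and $1$ outside $K^{2\rho}$. By the coarea inequality, there is $t\in(0,1)$ such that $S_1=S\res\{\varphi>t\}$ satisfies $\mass(S_1)+\mass(\partial S_1)\le C\sigma$. Both $\partial S_1$ and $S_0=S-S_1$ lie in $K^{2\rho}$, and $\mass(\partial S_0)\le C(\sigma+1)$. Fix a mesh $h$ with $c_nh<\rho$.

(a) Write $S_0=T+R+\partial H$ as in Theorem~\ref{THM:flat}(a). Then $\mass(R)\le C(\sigma+1)$. All nonzero coefficients have norm $1$, so $\mass(T)$ is at most the area of the $k$-skeleton of the grid inside $Q$, which is bounded. The chain $S-\partial H=S_1+T+R$ has the required properties.

(b) Write instead $S_1=T+R+\partial H$. For small $\kappa$ we have $\mass(T)\le C\kappa<h^k$, which forces $T=0$. So $S-\partial H=S_0+R$ lies in $K^{3\rho}$.
\end{proof}

\begin{lemma}\label{LEM:approx}
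Let $S$ be a flat $k$-chain in $Q$ of finite mass, with polyhedral boundary $z$. There are polyhedral chains $S_i$ in $Q$ with $\partial S_i=z$ such that $\area_k\res|S_i|\to\area_k\res|S|$ weakly.
\end{lemma}
\begin{proof}
By the definition of mass, there are polyhedral chains $S_i\to S$ with $\mass(S_i)\to\mass(S)$. Write $S-S_i=D_i+\partial H_i$ with $\mass(D_i)\to0$. Then $\partial D_i=z-\partial S_i$ is polyhedral. Theorem~\ref{THM:flat}(a), with a sufficiently small mesh, gives polyhedral chains with this boundary whose masses tend to $0$. Add them to $S_i$ and apply the nearest-point projection onto $Q$, which is piecewise linear and $1$-Lipschitz. We may thus assume that $S_i$ lies in $Q$ and that $\partial S_i=z$.

It remains to pass from Euclidean to spherical area. By lower semicontinuity and the convergence of total masses, $\Hm^k\res|S_i|\to\Hm^k\res|S|$. Pass to a subsequence with summable flat distances along which $\area_k\res|S_i|$ has a weak limit $\vartheta$. Note that $\vartheta\le C\Hm^k\res|S|$.

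Let $x$ be a regular point of $S$, and let $\pi$ be the Euclidean orthogonal projection onto its tangent plane $T$. For almost every $r$, with $U=U(x,r)$,
\[
\lim_i\mass(S_i\res U)=\mass(S\res U),\qquad \lim_i\mass\big(\pi_\#(S_i\res U)\big)=\mass(S\res U)-o(r^k).
\]
The Jacobian of $\pi$ on a $k$-plane is at most $1$, with equality only on $T$. So, in the limit $i\to\infty$, the part of $|S_i|\cap U$ whose tangent planes lie outside a given neighbourhood of $T$ has area $o(r^k)$. The density of $\area_k$ with respect to $\Hm^k$ depends continuously on the point and the plane. Hence $\vartheta(U)=\area_k(|S|\cap U)+o(r^k)$, and differentiation gives $\vartheta=\area_k\res|S|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{LEM:plateau}]
If $A(\V)=0$, then $z$ bounds in $K^{3\rho}$ by Lemma~\ref{LEM:trim}(b). For small $\rho$ this set retracts onto $K$, contradicting $\V\neq0$.

Each polyhedral chain $S$ in $Q$ with $\partial S=z$ gives a spanning surface $|S|\setminus K$. So the infimum over spanning surfaces is at most $A(\V)$. Conversely, let $\Sigma$ be a spanning surface, and let $S$ be a chain with boundary $z$ whose carrier agrees with $\Sigma$ outside $K^\rho$. Fix a smooth vector field which equals the inward normal on $\partial K$ and vanishes near $K_0$ and $\partial Q$. Its flow for a time $O(\rho)$ is a diffeomorphism $\psi$ of $Q$ which fixes $z$ and maps $K^\rho$ into $\inte K$. As $\rho\to0$, it tends to the identity in $C^1$. Thus
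\[
\area_k(|\psi_\#S|\setminus\inte K)\le(1+O(\rho))\,\area_k(\Sigma).
\]
Since $Q\setminus\inte K$ is closed, Lemma~\ref{LEM:approx} shows that the left-hand side is at least $A(\V)$. Let $\rho\to0$.
\end{proof}

\section{Proofs of the sampling lemmas}\label{APP:sampling}

\begin{proof}[Proof of Lemma~\ref{LEM:unique}]
For $h>0$, let $I$ be the set of $q\in\Z^k$ such that $hq+[0,h)^k$ meets the closed ball of radius $\tau+h$. For small $h$ we have $|I|h^k\le(1+\delta)\tau^k\operatorname{vol}(\B^k)$. Choose $e\in\R^k$ such that the numbers $\exp(ih\,e\cdot q)$, $q\in I$, are distinct, and put
\[
\Lambda=\bigcup_{l=0}^{|I|-1}\Big(le+\frac{2\pi}h\Z^k\Big).
\]
This set has the required density.

Suppose that $f$ has bandwidth $\tau$ and vanishes on a translate of $\Lambda$. After translating $f$, it vanishes on $\Lambda$. By the Paley--Wiener--Schwartz theorem, its spectrum lies in the ball of radius $\tau$. Multiply $f$ by a nonzero Schwartz function with spectrum in the ball of radius $h$. The product $g$ is a Schwartz function that vanishes on $\Lambda$, and Poisson summation gives
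\[
\sum_{q\in I}\widehat g(\zeta+hq)\exp(ilh\,e\cdot q)=0\qquad\big(\zeta\in[0,h)^k,\ 0\le l<|I|\big).
\]
This Vandermonde system is invertible, so $g=0$. Both factors of $g$ are entire, and hence $f=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{LEM:blowup}]
Take $\chi$ from Lemma~\ref{LEM:cutoff}, where $F_1=\Delta$ and $F_0$ is the set of points of $L\cap\B^n$ at distance at least $r/3$ from $\Delta$. Put $h_d=\chi g_d$, a polynomial of degree at most $(1+\delta)d$. Let $m_d\ge1/2$ be the maximum of $|h_d|$ on $L\cap\B^n$, attained at $u_d$. On $F_0$ we have $|h_d|\le e^{-cd+o(d)}$. So $u_d$ lies within distance $r/3$ of $\Delta$ for large $d$.

Let $u\in\R^k$ satisfy $|u-u_d|\le r/3$, and let $e\in\R^k$ be a unit vector. The function
\[
w\longmapsto\log\big|h_d(u+we)/m_d\big|-\tau d\operatorname{Im}w
\]
is subharmonic on the half-disc $\{|w|<r/3,\ \operatorname{Im}w>0\}$. It is at most $0$ on the diameter. By Proposition~\ref{PROP:ball}(d), it is at most $\log(2\|g_d\|)=o(d)$ on the arc. The harmonic measure of the arc seen from $w=it$ is at most $Ct/r$. Therefore
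\[
|h_d(u+iv)|\le m_d\exp\big((\tau+o(1))\,d\,|v|\big)\qquad\big(|u-u_d|\le r/3,\ |v|\le r/3\big).
\]
By Montel's theorem, a subsequence of $f_d(\zeta)=h_d(u_d+\zeta/d)/m_d$ converges locally uniformly on $\mathbb C^k$ to a function $f$ of bandwidth $\tau$, and $|f(0)|=1$. Finally, $|f_d(d(y-u_d))|\le2|g_d(y)|$ for $y\in L\cap\B^n$, which gives the last assertion.
\end{proof}

\end{document}
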